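# The Critical Condition Number of Local Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest adaptive method for federated learning runs Adam or RMSProp privately on every worker node and averages the models. Wu, Huang, Hu and Huang (2023) gave a counter-example to this method, but its local losses are non-convex and its gradient error is smaller than the data heterogeneity $\zeta$. We determine how far this negative result extends. For strongly convex local losses with condition number $\kappa$, the limiting gradient norm is bounded by a dimension-free multiple of $\zeta$ **if and only if $\kappa<\kappa^*=3+2\sqrt2$**. As $\kappa\uparrow\kappa^*$, the worst-case error is $\Theta(\zeta/\sqrt{\kappa^*-\kappa})$. Above $\kappa^*$, it grows as a power of the dimension, and the exponent tends to the largest possible value $1/2$ as $\kappa\to\infty$. Averaging can therefore be polynomially worse than never communicating. The lower bounds use fixed losses and exact gradients. The same constant $\kappa^*$ separates convergence from divergence when all worker nodes have a common minimizer.

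## 1 Introduction

In cross-silo federated learning (FL), $N$ worker nodes take local steps and periodically average their models (McMahan et al. 2017) in order to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

When the local optimizer is adaptive, one must decide whether its state is averaged too. Private states save communication, and they are used in systems such as DiLoCo (Douillard et al. 2023).

Wu et al. (2023) share the adaptive state in their algorithm FAFED. They justify this by their Theorem 1, which follows Chen, Li and Li (2020) and shows that the private version can diverge. However, two of the three losses in that example are concave. Moreover, the gradient along the diverging run is $2/3$, while the local gradients differ by $\zeta=8$.

Two hopes survive the example. First, the private method might converge when the losses are strongly convex and have a common minimizer. Second, its error might always be $O(\zeta)$. The second hope is natural: a worker that trains alone attains this error, and so does every equilibrium of the small-step dynamics (Remark 2).

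We show that both hopes hold below one explicit condition number and fail above it.

**Contributions.**

- For every $\kappa>\kappa^*=3+2\sqrt2$, we give strongly convex quadratics with a common minimizer on which the method can diverge under every tuning. For $\kappa<\kappa^*$, a common minimizer guarantees convergence.
- Under bounded heterogeneity, we prove the error bound $5\zeta/\sqrt{\kappa^*-\kappa}$. We match it up to an absolute constant near $\kappa^*$.
- We prove that no dimension-free bound exists for $\kappa\ge\kappa^*$. The cause is a periodic orbit that amplifies small differences between workers through a hierarchy of time scales.

| Condition number | Lower bound | Upper bound |
|---|---|---|
| $5\le\kappa<\kappa^*$ | $c\,\zeta/\sqrt{\kappa^*-\kappa}$ | $5\zeta/\sqrt{\kappa^*-\kappa}$ (also for $\kappa<5$) |
| $\kappa=\kappa^*$ | $c\,\zeta\sqrt{\ln d/\ln\ln d}$ | $\sqrt{2d}\,\zeta$ |
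| $\kappa>\kappa^*$ | $c_\kappa\, d^{p(\kappa)}\zeta$ | $\sqrt{2d}\,\zeta$ |

*Table 1: Worst-case limiting gradient norm of Algorithm 1 in large dimension $d$. Here $p(\kappa)>0$, and $p(\kappa)\to1/2$ as $\kappa\to\infty$.*

## 2 Related Works

### 2.1 Federated Learning

Adaptive FL methods often keep the adaptive state on the server (Reddi et al. 2021) or synchronize it (Chen, Li and Li 2020; Wu et al. 2023). Wang et al. (2021) study private adaptive optimizers on strongly convex losses. They assume that the local update operators are contractive and show convergence to a biased fixed point. Chen, Chen, Sun, Wu and Hong (2020) relate the error of sign-based methods to the gap between the median and the mean of the local gradients. Their examples also converge to a biased point. Our lower bounds exceed the bias of every equilibrium by an unbounded factor.

### 2.2 Adaptive Methods

Adam (Kingma and Ba 2015) can diverge on convex problems (Reddi, Kale and Kumar 2018; Zhang et al. 2026). The closest example to our Theorem 1 is Counterexample 3 of Karimireddy et al. (2019). There, signSGD is confined to a line on two rank-one quadratics with a common minimizer. These works do not identify a critical condition number.

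We use several known ideas. The link between Adam and sign descent is developed by Balles and Hennig (2018) and Ma, Wu and E (2021). Logarithmic telescoping of Adam's steps appears in Défossez et al. (2022). Theorem 2(a) adapts the argument of Bernstein et al. (2018). The factor $\sqrt2$ behind Theorem 2(b) is the one in Megretski's (2001) bound on the $L_2$ gain of a rate limiter. Our construction uses sliding motions (Filippov 1988), limiting differential inclusions (Benaïm, Hofbauer and Sorin 2005), and clock variables (Branicky 1995).

## 3 Preliminaries

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $a_\pm=\max\{\pm a,0\}$. The set $\operatorname{Sign}(a)$ is $\{\operatorname{sign}a\}$ for $a\ne0$ and $[-1,1]$ for $a=0$. Scalar operations act on vectors coordinate-wise. We write $\delta=(\kappa-1)/(\kappa+1)$, so that $\kappa<\kappa^*$ is equivalent to $2\delta^2<1$.

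**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient, and $f$ is bounded below.

**Assumption 2.** $\|\nabla f_i(x)-\nabla f_j(x)\|\le\zeta$ for all $i,j,x$.

Assumption 1 is in force throughout. Assumption 2 is the heterogeneity condition of Wu et al. (2023). It implies

$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2/2.\tag{2}$$

**Definition 1.** An instance is *$\kappa$-conditioned* if every $f_i$ is $(L/\kappa)$-strongly convex.

> **Algorithm 1: Model averaging with private adaptive states**
>
> **Input:** $x_1$, $\eta>0$, $\rho\ge0$, $0\le\beta_1\le\beta_2<1$, and a period $q\ge1$.
>
> **Initialize:** $x_{1,i}=x_1$ and $m_{0,i}=v_{0,i}=0$.
>
> For $t=1,2,\dots$, worker $i$ computes $g_{t,i}=\nabla f_i(x_{t,i})$ and
> $$m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i},\qquad v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2,$$
> $$u_{t,i}=m_{t,i}/(\sqrt{v_{t,i}}+\rho),\qquad x_{t+1,i}=x_{t,i}-\eta u_{t,i}.$$
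> If $q$ divides $t$, the models $x_{t+1,i}$ are replaced by their average.

We use the convention $0/0=0$. The choice $\beta_1=\rho=0$ is Algorithm 1 of Wu et al. (2023) with exact gradients, and $\rho$ is the damping term of FAFED.

Let $\bar x_t=\frac1N\sum_ix_{t,i}$. The output is a uniformly random iterate, so its expected gradient norm is

$$\mathcal E_T=\frac1T\sum_{t=1}^T\|\nabla f(\bar x_t)\|.$$

**Definition 2.** A tuning is *admissible* if $\beta_1,\beta_2,q$ are fixed, while $\eta=\eta_T$ and $\rho=\rho_T>0$ satisfy $\rho\to0$, $\eta T\to\infty$ and $\eta\ln(T/\rho)\to0$.

For example, $\eta=T^{-1/2}$ and $\rho=T^{-100}$ are admissible. In the small-step limit, the averaged model follows (Lemma 2)

$$\dot x\in-\frac1N\sum_i\operatorname{Sign}(\nabla f_i(x)).\tag{3}$$

A solution of such an inclusion is a Lipschitz path that satisfies it almost everywhere.

## 4 The Critical Condition Number

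### 4.1 Divergence with a Common Minimizer

**Theorem 1.** *For every $\kappa>\kappa^*$, there are a $\kappa$-conditioned instance $f_i(x)=\frac12x^\top H_ix$ and a nonempty open cone $\mathcal C$ with the following property. For all $x\in\mathcal C$ and $\beta_1,\beta_2,q$, there is $s_0$ such that, for all $\eta>0$, $\rho\ge0$ and $s\ge s_0(\eta+\rho)$, the run started at $x_1=sx$ satisfies*

$$\bar x_{t+1}-\bar x_t\ge\frac{\eta(1-\beta_1)}{2N}\mathbf 1\qquad\text{for every }t.$$

*Proof.* Since $\delta^2>1/2$, we can choose $N=d=2k-1$ with $\delta^2>k/N$. Let $S_i=\{i+1,\dots,i+k\}$ modulo $N$. Let $R_i$ be the reflection exchanging $\mathbf 1$ and $\sqrt{N/k}\,\mathbf 1_{S_i}$, and put $H_i=I-\delta R_i$. Its eigenvalues $1\pm\delta$ have ratio $\kappa$.

The vector $H_i\mathbf 1$ is negative on $S_i$ and positive elsewhere. Each coordinate lies in $k$ of the sets $S_i$, so

$$\sum_i\operatorname{sign}(H_i\mathbf 1)=-\mathbf 1.$$

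Let $\mathcal C$ be the open convex cone on which every $H_ix$ has the sign pattern of $H_i\mathbf 1$. Choose $0<r\le1/2$ with $\mathbf 1+[-r,r]^d\subset\mathcal C$. On $\mathcal C$, the margin $M(x)=\min_{i,j}|(H_ix)_j|$ does not decrease when an element of $\mathcal C$ is added to $x$.

We use $B,\Delta,\gamma$ and $b_t\ge1-\beta_1\ge B^{-2}$ from Lemma 1 in Appendix A. Suppose that $\bar x_t\in\mathcal C$ and $M(\bar x_t)\ge\Delta+NB^2\gamma/r$. By that lemma, $g_{t,i}$ has the sign pattern of $H_i\mathbf 1$, and

$$\|u_{t,i}-b_t\operatorname{sign}g_{t,i}\|_\infty\le b_tr/N.$$

Hence

$$\bar x_{t+1}-\bar x_t\in\frac{\eta b_t}{N}\big(\mathbf 1+[-r,r]^d\big)\subset\mathcal C.$$

This gives the claimed increase and preserves both hypotheses. Since $\Delta,\gamma=O(\eta+\rho)$, the hypotheses hold at $t=1$ for a suitable $s_0$. ∎

### 4.2 Convergence Analysis

The next theorem shows in particular that the constant in Theorem 1 cannot be lowered. The remaining proofs are in the appendices.

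**Theorem 2.** *The following hold for every starting point and every admissible tuning.*

*(a) Under Assumption 2, $\limsup_T\mathcal E_T\le\sqrt{2d}\,\zeta$.*

*(b) Under Assumption 2, if the instance is $\kappa$-conditioned with $\kappa<\kappa^*$, then*

$$\limsup_T\mathcal E_T\le\frac{2\kappa\,\zeta}{\sqrt{6\kappa-\kappa^2-1}}\le\frac{5\zeta}{\sqrt{\kappa^*-\kappa}}.$$

*(c) If the instance is $\kappa$-conditioned with $\kappa<\kappa^*$ and the $f_i$ have a common minimizer, then $\mathcal E_T\to0$.*

### 4.3 Lower Bounds under Bounded Heterogeneity

The quadratics in Theorem 1 violate Assumption 2, because their disagreement grows with $\|x\|$. Our main result shows that the threshold remains when the disagreement is uniformly bounded.

**Theorem 3.** *Let $\kappa\ge5$. For every sufficiently large $d$, there are a $\kappa$-conditioned instance on $\mathbb R^d$ satisfying Assumption 2 with $\zeta>0$, and a starting point, such that every admissible tuning has*

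$$\liminf_T\mathcal E_T\ \ge\ \zeta\cdot\begin{cases}c/\sqrt{\kappa^*-\kappa},&\kappa<\kappa^*,\\[2pt] c\sqrt{\ln d/\ln\ln d},&\kappa=\kappa^*,\\[2pt] c_\kappa\,d^{p(\kappa)},&\kappa>\kappa^*.\end{cases}$$

*Here $c>0$ is absolute, $c_\kappa,p(\kappa)>0$, and $p(\kappa)=\frac12-O(1/\ln\kappa)$ as $\kappa\to\infty$. For $\kappa\ne\kappa^*$, the number of workers depends only on $\kappa$.*

To see where $\kappa^*$ comes from, consider a group of coordinates with mean gradient $A$. Under (3), the group need not descend if its gradient is concentrated on just under half of the coordinates, taken in rotation. Arranging this requires a zero-mean perturbation of size about $|A|$.

A larger and faster group can supply the perturbation through the Hessian. Condition number $\kappa$ permits a coupling of strength $\lambda=(\kappa-1)/(2\sqrt\kappa)$, so the faster group needs amplitude only about $|A|/\lambda$. We repeat this over many levels and use heterogeneity only to drive the last one. The gain $\lambda$ per level crosses $1$ exactly at $\kappa^*$.

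**Remark 1 (Communication).** By Theorem 2(a) with $N=1$, a worker training alone drives its own average gradient norm to zero. Its limiting error on $f$ is then at most $\zeta$. In Theorem 3, averaging makes the error larger by an unbounded factor, even when $q=1$.

**Remark 2 (Equilibria).** At an equilibrium of (3), zero is a median of the local gradients in each coordinate. A median lies within one standard deviation of the mean, so (2) gives $\|\nabla f\|\le\zeta/\sqrt2$. An analysis of equilibria therefore cannot detect the transition.

**Remark 3 (Tuning).** The proof of Theorem 3 also covers constant $\eta,\rho>0$ for which $\eta$, $\rho$ and $\eta\ln(1/\rho)$ are small enough. Replacing $f_i(x)$ by $af_i(x/b)$ turns $(\eta,\rho)$ into $(\eta/b,\rho b/a)$ and preserves $\kappa$ and $\mathcal E_T/\zeta$. Thus every constant tuning with $\rho>0$ obeys the lower bounds on a rescaled instance.

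**Remark 4 (Bounded Gradients).** The runs in Theorem 3 stay in a bounded set. Smoothly cutting off the common quadratic term outside that set gives non-convex losses with the same runs and the same $\zeta$. These losses also have bounded gradients, as the analysis of FAFED requires.

## 5 Conclusion

Model averaging with private adaptive states has a dimension-free error guarantee exactly when $\kappa<3+2\sqrt2$, and we have found the rate at which that guarantee deteriorates. This strengthens the counter-example of Wu et al. (2023) and marks the limit of such examples.

Our upper bounds concern exact gradients, and Theorems 2 and 3 use a positive damping term. The exact growth in $d$ for a fixed $\kappa\ge\kappa^*$ remains open, as does the common-minimizer case at $\kappa=\kappa^*$.

## Appendix A: Basic Lemmas

Note that $\bar x_{t+1}=\bar x_t-\frac\eta N\sum_iu_{t,i}$ at every step. Define

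$$B=(1-\beta_2)^{-1/2},\qquad \Delta=2qB\eta L\sqrt d,\qquad \gamma=B^2\rho+3B^4\Delta,\qquad b_t=\frac{1-\beta_1^t}{\sqrt{1-\beta_2^t}}.$$

**Lemma 1.** *We have $\|g_{t,i}-\nabla f_i(\bar x_t)\|\le\Delta$. For any fixed worker and coordinate, whose indices we omit:*

1. *$|u_t|\le B$.*
2. *$\big||g_t|u_t-b_tg_t\big|\le\gamma$.*
3. *If $\rho>0$, then $u_t^2\le1+2(\ell_t-\ell_{t-1})$ for numbers $\ell_0=0$ and $0\le\ell_t\le B^2\ln(1+\max_{s\le t}|g_s|/\rho)$.*

*Proof.* Set $g_s=v_s=0$ for $s\le0$. Jensen's inequality and $\beta_1\le\beta_2$ give

$$m_t^2\le n_t:=(1-\beta_1)\sum_{k\ge0}\beta_1^kg_{t-k}^2\le B^2v_t.$$

This proves item 1. It follows that $\|x_{t,i}-\bar x_t\|_\infty$ and $\|x_{t+1,i}-x_{t,i}\|_\infty$ are at most $2qB\eta$, including at averaging steps. This gives the first claim, and also $|g_{t+1}-g_t|\le\Delta$ for $t\ge1$.

Consequently $|m_t-(1-\beta_1^t)g_t|\le B^2\Delta$. By Minkowski's inequality,

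$$\Big|\sqrt{v_t}-\sqrt{1-\beta_2^t}\,|g_t|\Big|\le\Delta\Big((1-\beta_2)\sum_k\beta_2^kk^2\Big)^{1/2}\le2B^2\Delta.$$

Substitute these estimates into $u_t(\sqrt{v_t}+\rho)=m_t$ and divide by $\sqrt{1-\beta_2^t}\ge1/B$. This proves item 2.

For item 3, substituting $g_s^2=(v_s-\beta_2v_{s-1})/(1-\beta_2)$ gives

$$n_t=v_t+\sum_{k\ge1}c_k(v_t-v_{t-k}),\qquad c_k=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\beta_1^{k-1}\ge0.$$

Since $1-a\le\ln(1/a)$,

$$u_t^2\le\frac{n_t}{v_t+\rho^2}\le1+\sum_kc_k\ln\frac{v_t+\rho^2}{v_{t-k}+\rho^2}.$$

Take $\ell_t=\frac12\sum_kc_k\sum_{s=0}^{k-1}\ln(1+v_{t-s}/\rho^2)$ and use $\sum_kkc_k\le B^2$. ∎

**Lemma 2.** *Fix the instance and $\beta_1,\beta_2,q$. Consider a sequence of runs with $\rho>0$ in which $\eta$, $\rho$ and $\eta\ln(1/\rho)$ tend to zero. In each run choose a time $t$, and suppose that $\bar x_1,\dots,\bar x_t$ lie in a bounded set independent of the run. Then a subsequence of the paths $s\mapsto\bar x_{t+\lfloor s/\eta\rfloor}$ converges, uniformly on bounded intervals, to a solution of (3).*

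*Proof.* The coordinates of $I_i(s)=\int_0^su_{t+\lfloor s'/\eta\rfloor,i}\,ds'$ are $B$-Lipschitz. Pass to a subsequence along which $\bar x_t$ and all $I_i$ converge. The limiting path is $x(s)=x(0)-\frac1N\sum_iI_i(s)$.

Item 3 of Lemma 1 gives $|u_k|\le1+\ell_k-\ell_{k-1}$, and $\eta\ell_k\to0$ uniformly for bounded $s$. So every coordinate of the limiting $I_i$ is $1$-Lipschitz.

If $s>0$ and $\partial_jf_i(x(s))\ne0$, then item 2 shows that the $j$-th integrand converges to $\operatorname{sign}\partial_jf_i(x(s))$ uniformly near $s$. Thus $\dot I_i\in\operatorname{Sign}(\nabla f_i(x))$ almost everywhere. ∎

The next lemma builds one level of the hierarchy. It makes the mean of $n$ coordinates follow a prescribed path $U$, whatever their mean gradient $A$ is.

**Lemma 3.** *Let $0<\varepsilon\le1/4$ and $\theta=1+4\varepsilon$. Let $n$ be the least even integer with $n\ge4+8/\varepsilon$. Let $\Lambda\ge1$ and $c>0$. Suppose that $U,A:[0,\infty)\to\mathbb R$ vanish at $0$, are $c/(3n^2)$-Lipschitz, and satisfy $|A|\le1+\varepsilon$.*

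*Then there are functions $W^l,U^l$ for $l\in\mathbb Z_n$, vanishing at $0$, with $\sum_lW^l=\sum_lU^l=0$, such that for $G^l=A+\Lambda W^l+\theta U^l$:*

1. *$\frac d{dt}(U+W^l)\in-c\operatorname{Sign}(G^l)$ almost everywhere.*
2. *$\Lambda|W^l|\le\varepsilon$, $\ |U^l|\le1$, and $\frac1n\sum_l(G^l-A)^2\ge A^2$.*
3. *$\Lambda W^l$ and $U^l$ are $n^2\Lambda c$-Lipschitz.*

*Proof.* Put $M=c/(3n^2)$ and $\tau=\varepsilon/(n\Lambda c)$. Define phases $\phi_l=t/\tau-l$ modulo $n$, represented in $(-n/2,n/2]$. On this circle let

$$\chi(\phi)=(1-|\phi|)_+,\qquad p(\phi)=h\sum_{k=2}^{n/2-1}\chi(\phi-k),\qquad h=\frac{2n}{n-4}\le2+\varepsilon.$$

Then $\sum_l\chi(\phi_l)=1$, $\sum_lp(\pm\phi_l)=n$ and $0\le p\le h$. Also, $p$ vanishes outside $(1,n/2)$.

*Gradients.* Define

$$G^l=p(\phi_l)A_+-p(-\phi_l)A_-.$$

These numbers have mean $A$, and $|G^l-A|\le(1+\varepsilon)^2$. At most half of them are nonzero, so their variance is at least $A^2$ by Cauchy–Schwarz.

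Let $\sigma(\phi)=\operatorname{sign}\phi$ for $|\phi|>1$, and $\sigma(\phi)=0$ otherwise. Then $\sigma(\phi_l)\in\operatorname{Sign}(G^l)$, and $G^l=0$ when $|\phi_l|\le1$. Moreover, $\sum_l\sigma(\phi_l)=0$ almost everywhere, and $|\int_0^t\sigma(\phi_l)|\le n\tau/2$.

*Positions.* Let $Y^l(0)=0$. On each interval $[s\tau,(s+1)\tau]$ with $s\equiv l\pmod n$, let $Y^l$ move linearly to the value $U(s\tau)$. Keep it constant on the other intervals. Then $Y^l$ is $nM$-Lipschitz, and $|Y^l-U|\le(n+1)\tau M$. Define

$$Z^l=Y^l+\chi(\phi_l)\sum_r(U-Y^r),\qquad W^l=Z^l-U-c\int_0^t\sigma(\phi_l).$$

We have $\sum_lZ^l=nU$, so $\sum_lW^l=0$. The derivative of $Z^l$ vanishes when $|\phi_l|>1$. Otherwise its absolute value is at most $nM+2n(n+1)M\le c$. This proves item 1.

Further, $|Z^l-U|\le(n+1)^2\tau M\le c\tau$. Hence $|W^l|\le nc\tau=\varepsilon/\Lambda$.

*Inputs.* Set $U^l=(G^l-A-\Lambda W^l)/\theta$. These functions vanish at $0$ and sum to zero, and

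$$|U^l|\le\big((1+\varepsilon)^2+\varepsilon\big)/\theta\le1.$$

Finally, $W^l$ is $2c$-Lipschitz and $G^l$ is $(6/\tau+6M)$-Lipschitz. So $U^l$ has Lipschitz constant at most $(6n/\varepsilon+3)\Lambda c\le n^2\Lambda c$. ∎

## Appendix B: Proof of Theorem 2

Write $\operatorname{Av}$ for the average over $t\le T$ and $i\le N$. Implied constants in this section may depend on everything except $T,\eta,\rho$.

Let $\gamma_t=\gamma+|1-b_t|\max_i\|g_{t,i}\|$. Since $\|g_{t,i}\|=O(t)$ and $|1-b_t|$ decays geometrically, $\operatorname{Av}\gamma_t^2\to0$. For $t\le T$, Lemma 1 gives $\ell_t\le\ell=O(\ln(T/\rho))$. By admissibility, $\eta\ell\to0$ and $\ell/T\to0$.

Fix a worker and a coordinate, and let $(a_t)$ be any real sequence. Define

$$\omega_t=\begin{cases}1,&a_tg_t\le0,\\ \min\{1,\gamma_t/|g_t|\},&a_tg_t>0.\end{cases}$$

For $a_t\ne0$ put $y=u_t\operatorname{sign}a_t$. By item 2 of Lemma 1,

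$$y+\tfrac12(y^2-1)=\tfrac12(1+y)^2-1\ge\max\{-1,2y-1\}\ge1-2\omega_t.$$

With item 3, this gives $|a_t|(1-2\omega_t)\le a_tu_t+|a_t|(\ell_t-\ell_{t-1})$. Summation by parts yields

$$\sum_{t\le T}|a_t|(1-2\omega_t)\le\sum_{t\le T}a_tu_t+\ell\Big(|a_1|+2\sum_{t<T}|a_{t+1}-a_t|\Big).\tag{4}$$

**Part (a).** Take $a_t=\partial_jf(\bar x_t)$. Then $|a_t|\omega_t\le|a_t-g_t|+\gamma_t$ and $|a_{t+1}-a_t|=O(\eta)$. Smoothness gives

$$\operatorname{Av}\langle\nabla f(\bar x_t),u_{t,i}\rangle\le\frac{f(x_1)-\inf f}{\eta T}+O(\eta)=o(1).$$

Sum (4) over the coordinates, average over the workers, and use (2):

$$\mathcal E_T\le\operatorname{Av}\|\nabla f(\bar x_t)\|_1\le2\operatorname{Av}\|\nabla f(\bar x_t)-g_{t,i}\|_1+o(1)\le\sqrt{2d}\,\zeta+o(1).$$

**Parts (b) and (c).** Translate the minimizer of $f$ to $0$. Put

$$V(x)=\tfrac13\sum_j|x_j|^3,\qquad R^2=\operatorname{Av}\|\bar x_t\|^2,\qquad h=\frac{2\kappa}{(\kappa+1)L}.$$

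Take $a_t=\partial_jV(\bar x_t)=x|x|$, where $x=(\bar x_t)_j$. Then

$$x^2\omega_t\le(x-hg_t)^2+2h\gamma_t|x|.$$

Indeed, if $xg_t\le0$, then $x^2\le(x-hg_t)^2$. Otherwise, multiply $x^2\le(x-hg_t)^2+2hxg_t$ by $\omega_t$.

We also have $|a_{t+1}-a_t|=O(\eta)(1+|x|)$. Taylor's formula and $V\ge0$ give

$$\operatorname{Av}\langle\nabla V(\bar x_t),u_{t,i}\rangle\le\frac{V(x_1)}{\eta T}+O(\eta)(1+R).$$

Insert these estimates into (4), and replace $g_{t,i}$ by $\nabla f_i(\bar x_t)$ using Lemma 1. We obtain

$$R^2\le2\operatorname{Av}\|\bar x_t-h\nabla f_i(\bar x_t)\|^2+o(1)(1+R).\tag{5}$$

A gradient step of size $h$ on an $L$-smooth, $(L/\kappa)$-strongly convex function is a $\delta$-contraction. In case (c), the average in (5) is therefore at most $\delta^2R^2$. Since $2\delta^2<1$, we get $R\to0$.

In case (b), splitting the local gradients into their mean and deviations bounds that average by $\delta^2R^2+h^2\zeta^2/2$. Hence $\limsup R\le h\zeta/\sqrt{1-2\delta^2}$.

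Both conclusions follow from $\mathcal E_T\le LR$. The last inequality in (b) uses $6\kappa-\kappa^2-1=(\kappa^*-\kappa)(\kappa-1/\kappa^*)$. ∎

## Appendix C: Proof of Theorem 3

All three cases follow from one construction.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $4\le\kappa'<\kappa$, $0<\varepsilon\le1/4$ and $K\ge1$. Put*

$$\lambda=\frac{\kappa'-1}{2\sqrt{\kappa'}},\qquad\alpha=\frac{\lambda}{1+4\varepsilon}.$$

*There is a $\kappa$-conditioned instance satisfying Assumption 2 with $\zeta>0$, where*

$$N=N(\kappa,\kappa')\le\frac{C\kappa^4}{(\kappa-\kappa')^2},\qquad d\le N^3(C\lambda^2\varepsilon^{-8})^{K+1}.$$

*From a suitable starting point, every admissible tuning has*

$$\liminf_T\mathcal E_T\ge c\,\zeta\Big(\sum_{k=0}^K\alpha^{2(K-k)}(1-6k\varepsilon)_+^2\Big)^{1/2}.\tag{6}$$

*Proof.* Take $\theta$ and $n$ from Lemma 3, and let $\Lambda=1+2\lambda^2$. Then $\lambda=\alpha\theta$ and $\lambda\alpha\le\Lambda/2$. The matrix

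$$M_0=\begin{pmatrix}\Lambda&\lambda\\ \lambda&1\end{pmatrix}$$

has eigenvalues $\mu'=\frac{\kappa'+1}{2\kappa'}\in[\frac12,1]$ and $L'=\kappa'\mu'\ge1$.

Let $D$ be the least multiple of $n$ for which $Q:=\alpha\sqrt D\ge6n^4\Lambda$. Then $D=O(\lambda^2\varepsilon^{-8})$. The odd integer $N\ge3$ is chosen in Step 4 and depends only on $\kappa,\kappa'$. Put $\nu=1/(NQ^{K+1})$.

### Step 1: A quadratic with $K+1$ levels

The variable $z$ consists of:

- blocks $z^k=Q^{-k}X_k$, indexed by $[D]^k$, for $1\le k\le K$;
- a last block $z^{K+1}=\nu X_{K+1}$, indexed by $[D]^K\times[N^2D]$;
- clock variables $y,y'\in\mathbb R^2$.

Write $\xi=(z^1,\dots,z^K)$, and let $J$ be the set of the remaining coordinates. With $\mathbb E$ denoting the average over a block's indices,

$$\|z^k\|^2=\alpha^{-2k}\,\mathbb EX_k^2\quad(1\le k\le K+1),\qquad \nu\sqrt{|J|}\le2\alpha^{-K-1}.\tag{7}$$

Let $U_{k-1}$ be the average of $X_k$ over its last index. We regard it as constant in that index when needed. Put $W_k=X_k-U_{k-1}$, $W_0=0$ and $A_k=U_k+\lambda\alpha W_k$. Define

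$$F(z)=\tfrac12\|z\|^2+\sum_{k=1}^K\alpha^{-2k}\,\mathbb E\big[\lambda^2W_k^2+\theta W_kU_k\big].$$

We have $\mathbb EX_k^2=\mathbb EU_{k-1}^2+\mathbb EW_k^2$. So $2F$ is obtained from $\|z\|^2$ by replacing the squared norm of each pair $(\alpha^{-k}W_k,\alpha^{-k-1}U_k)$, $1\le k\le K$, by the quadratic form $M_0$. Therefore the spectrum of $\nabla^2F$ lies in $[\mu',L']$.

Let $\bar U_k$ be the average of $U_k$ over its last index. Differentiation gives

$$\nabla_{z^k}F=Q^{-k}\big[A_{k-1}+\Lambda W_k+\theta(U_k-\bar U_k)\big]\quad(k\le K),\qquad \nabla_{z^{K+1}}F=\nu\big[X_{K+1}+\lambda\alpha W_K\big].\tag{8}$$

For a given continuous path of the last block, consider

$$\dot\xi\in-\operatorname{Sign}(\nabla_\xi F).\tag{9}$$

Solutions exist, because the right side is bounded and upper semicontinuous with nonempty compact convex values (Filippov 1988). Let $H=\nabla_\xi^2F$. We need two properties.

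- **Uniqueness.** For two solutions, monotonicity of $\operatorname{Sign}$ gives $\frac d{dt}(\xi-\xi')^\top H(\xi-\xi')\le0$.
- **Decay.** While the last block is zero, $\frac d{dt}\xi^\top H\xi=-2\|H\xi\|_1\le-2\sqrt{\mu'\,\xi^\top H\xi}$. Thus $\xi$ reaches zero within time $\sqrt{\kappa'}\,\|\xi\|$.

### Step 2: A periodic path with large gradient

Start with $U_0(t)=\min\{t,1\}$. For $k=1,\dots,K$ and each $\omega\in[D]^{k-1}$, apply Lemma 3 to $U_{k-1}(\omega)$ and $A_{k-1}(\omega)$ with speed $c=Q^k$. Let $W_k(\omega,l)$ and $U_k(\omega,l)$ be its outputs with index $l\bmod n$.

The induction continues because $|A_k|\le1+\varepsilon$, and because $U_k$ and $A_k$ have Lipschitz constant at most $2n^2\Lambda Q^k\le Q^{k+1}/(3n^2)$.

Set $X_k=U_{k-1}+W_k$ for $k\le K$, and $X_{K+1}=U_K$. The zero sums in Lemma 3 make this consistent with the notation of Step 1, and they give $\bar U_k=0$. By (8) and item 1 of Lemma 3, this path solves (9) with $\xi(0)=0$.

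Write $\|\cdot\|_{\rm rms}=(\mathbb E|\cdot|^2)^{1/2}$. Item 2 of Lemma 3 gives

$$\|U_k\|_{\rm rms}+5\varepsilon\ge\|\Lambda W_k+\theta U_k\|_{\rm rms}\ge\|A_{k-1}\|_{\rm rms}\ge\|U_{k-1}\|_{\rm rms}-\varepsilon.$$

Hence $\|U_k\|_{\rm rms}\ge1-6k\varepsilon$ for $t\ge1$. At those times, (7) yields

$$\|\nabla F(z)\|\ge\tfrac12\|z\|\ge\tfrac12\Sigma,\qquad\Sigma^2:=\sum_{k=0}^K\alpha^{-2(k+1)}(1-6k\varepsilon)_+^2.\tag{10}$$

Follow this path until a time $S\ge2$. Afterwards set $X_{K+1}(t)=(S+1-t)_+U_K(S)$, and let $\xi$ solve (9). The norm $\|\xi(S+1)\|$ is bounded independently of $S$. By the decay property, we can choose $S$ so large that all $K+1$ blocks vanish on $[2S,3S]$. Extend the path with period $P=3S$. It still solves (9).

We claim that $\Lambda|W_K|\le4$ at all times. This holds on $[0,S]$. Now take two entries $X,X'$ of $X_K$ that differ only in their last index. At time $S$ we have $\Lambda|X-X'|\le2\varepsilon$. Whenever $\Lambda(X-X')>4\ge2\theta$, formula (8) and $|U_K|\le1$ show that $X$ has the strictly larger gradient. Then $X-X'$ cannot increase under (9). This proves the claim.

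It follows from (8) that every entry of $\nabla_{z^{K+1}}F$ is at most $3\nu$ in absolute value. Also, every entry of $z^{K+1}$ has speed at most $1/(2N)$.

### Step 3: A feedback that produces the path

We construct functions $\psi_j$ such that the path is an orbit of the autonomous system

$$\dot\xi\in-\operatorname{Sign}(\nabla_\xi F(z)),\qquad \dot z_j\in-\tfrac1N\operatorname{Sign}(\psi_j(z))\quad(j\in J).\tag{11}$$

*A planar oscillator.* Consider $\dot y\in-\operatorname{Sign}\Psi(y)$, where

$$\Psi_1(y)=y_2,\qquad\Psi_2(y)=\operatorname{median}\{y_2-1,\ -y_1-y_2/2,\ y_2+1\}.$$

It has a solution $\Gamma$ of period $6$, with $\Gamma(0)=(0,1)$, that traverses the hexagon

$$(\tfrac12,1),\ (-\tfrac12,1),\ (-\tfrac32,0),\ (-\tfrac12,-1),\ (\tfrac12,-1),\ (\tfrac32,0).$$

Solutions starting on the hexagon are unique in forward time. Since $\Psi$ is odd, it suffices to check four cases.

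- On the open slanted edges, both components of $\Psi$ are nonzero.
- Near a point of the top edge other than $(-\frac12,1)$, we have $\dot y_1=-1$ and $\Psi_2=y_2-1$. So $y_2$ moves to $1$ at unit speed and stays there.
- At $(-\frac12,1)$, the relations $\dot y_1=-1$ and $|\dot y_2|\le1$ make $\Psi_2$ positive immediately.
- At $(-\frac32,0)$, the relation $\dot y_2=-1$ makes $\Psi_1$ negative immediately.

*The clock.* Put $t_0=5S/2$. Choose $0<s\le2\nu$ such that $P/(6Ns)$ is an integer. Complete the path of Step 2 to a $P$-periodic path $z^*(t)$ by

$$y^*(t)=s\,\Gamma\Big(\frac{t-t_0}{Ns}\Big),\qquad y'^*(t)=\nu\Big(\cos\frac{2\pi t}P,\ \sin\frac{2\pi t}P\Big).$$

Along $z^*$, we have $|\partial_jF|\le3\nu$ for all $j\in J$. The coordinates in $J$ other than $y$ have speed at most $1/(2N)$.

For $z$ near this orbit, consider the times $t\in\mathbb R/P\mathbb Z$ at which $y^*(t)$ lies on the ray through $y$. They are spaced $6Ns$ apart. Let $\Theta(z)$ be the one nearest to $\frac P{2\pi}\arg y'$.

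This defines a continuous map on an open neighborhood $\mathcal O$ of the orbit. If $y=y^*(t)$ and $z$ is sufficiently close to $z^*(t)$, then $\Theta(z)=t$. Shrink $\mathcal O$ so that $|\partial_jF|\le4\nu$ on it for all $j\in J$.

On $\mathcal O$, use $\psi=\Psi(y/s)$ for the coordinates $y$. For every other $j\in J$, use

$$\psi_j(z)=z_j-z_j^*(\Theta(z)).$$

*Attraction.* Suppose that a solution of (11) is close to $z^*(t)$ and has $y=y^*(t)$. Every other coordinate in $J$ then moves at speed $1/N$ toward a target of speed at most $1/(2N)$. Its error decreases at rate at least $1/(2N)$ until it vanishes, and then stays zero. Together with uniqueness for the oscillator and for (9), this shows that a solution starting on the orbit follows it forever.

Now start within distance $r_0$ of $z^*(t_0)$, and let $r_0\to0$. Three events occur in turn, each within time $O(r_0)$:

1. The variable $y$ reaches the top edge, at a phase $t_0+O(r_0)$.
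2. The other coordinates in $J$ reach their targets. In particular, the last block becomes zero.
3. The variable $\xi$ decays to zero.

The total displacement is $O(r_0)$, so the solution remains in the neighborhood where these arguments apply. Thus, for small $r_0$, every solution from the closed ball $\mathcal B$ of radius $r_0$ about $z^*(t_0)$ has the following properties. It stays in $\mathcal O$ and within distance $1/2$ of the orbit. It joins the orbit, traverses the phases $[1,S]$, and then reaches the center of $\mathcal B$ before time $2P$.

*Smoothing.* Only the signs of the $\psi_j$ matter in (11). Every open set is the positivity set of a nonnegative $C^2$ function of arbitrarily small $C^2$ norm: write it as a countable union of balls and sum suitably weighted bumps. Apply this to $\{\psi_j>0\}$ and $\{\psi_j<0\}$ and subtract. We may therefore assume that the $\psi_j$ are defined everywhere and have arbitrarily small $C^2$ norms.

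### Step 4: The local losses

The model $x=(z^{(r)})_{r\in\mathbb Z_N}$ consists of $N$ copies of $z$. Its dimension is at most $2N^3D^{K+1}$. Write $\bar z=\frac1N\sum_rz^{(r)}$ and $w_i=(z^{(i)}-\bar z)_J$.

Let $\sigma_0=0$. Let half of the other $\sigma_r$, $r\in\mathbb Z_N$, equal $1$, and let the rest equal $-1$.

Fix a smooth function $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\varphi(w,a)=\langle w,a\rangle\,\chi_0\Big(\frac{\|w\|^2+\|a\|^2}{R^2}\Big),\qquad R=\frac{4\nu\sqrt{N|J|}}{L'}.$$

Then $\|\nabla\varphi\|\le C_0R$ and $\|\nabla^2\varphi\|\le C_0$ for an absolute constant $C_0\ge1$. The local losses are

$$\begin{aligned}f_i(x)={}&\sum_rF(z^{(r)})-\frac{L'\sqrt N}{N-1}\,\varphi\Big(w_i,\frac{\sqrt N}{L'}\nabla_JF(\bar z)\Big)\\&+\sum_{j\in J}\psi_j(\bar z)\sin w_{i,j}+10\nu\sum_r\sigma_{r-i}\sum_{j\in J}z_j^{(r)}.\end{aligned}\tag{12}$$

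*Conditioning.* The argument of $\varphi$ is a linear function of $x$ of norm at most $1$, because $\|w_i\|^2+N\|\bar z\|^2\le\|x\|^2$. Take the $\psi_j$ small enough. Then the last three terms of (12) have a total Hessian of norm at most $3C_0L'/\sqrt N$.

Let $N$ be the least odd integer with

$$\sqrt N\ge\frac{3C_0\kappa'(\kappa+1)}{\kappa-\kappa'}.$$

That Hessian norm is then at most $e=\mu'(\kappa-\kappa')/(\kappa+1)$. Since $(L'+e)/(\mu'-e)=\kappa$, the instance is $\kappa$-conditioned.

*Heterogeneity.* The first term of (12) is common to all workers. The gradients of the second and fourth terms have norms at most $6C_0\nu\sqrt{|J|}$ and $10\nu\sqrt{N|J|}$. The gradient of the third is arbitrarily small. By (7), Assumption 2 holds with

$$\zeta=C_1\sqrt N\,\alpha^{-K-1}\tag{13}$$

for an absolute constant $C_1$.

*Dynamics on the diagonal.* Let $x=(z,\dots,z)$ with $z\in\mathcal O$, so that all $w_i$ vanish. For $j\notin J$, the derivative of $f_i$ in $z_j^{(r)}$ is $\partial_jF(z)$. For $j\in J$, it is

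$$\partial_jF+\Big(\mathbf 1_{r=i}-\frac1N\Big)\Big(\psi_j-\frac N{N-1}\partial_jF\Big)+10\nu\sigma_{r-i}.\tag{14}$$

For $i=r$, this equals $(1-1/N)\psi_j$. For $i\ne r$, it has the sign of $\sigma_{r-i}$, because $\frac N{N-1}|\partial_jF|\le6\nu$ and we may take $|\psi_j|\le\nu$. These $N-1$ signs cancel.

Hence every diagonal solution of (3) solves (11) while it is in $\mathcal O$. Averaging (14) over $i$ also gives

$$\|\nabla f(z,\dots,z)\|=\sqrt N\,\|\nabla F(z)\|\qquad(z\in\mathcal O).\tag{15}$$

### Step 5: The discrete algorithm

Start every copy at $z^*(t_0)$. A cyclic shift of the copies permutes the losses (12) cyclically, and Algorithm 1 commutes with coordinate permutations. So $\bar x_t$ always lies on the diagonal, which we identify with the space of $z$.

Call $t$ a *return time* if $\bar x_t\in\mathcal B$ and all earlier averaged iterates lie within distance $1$ of the orbit. In particular, $t=1$ is a return time.

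We claim that, if $\eta$, $\rho$ and $\eta\ln(1/\rho)$ are small enough, every return time $t$ is followed by a return time $t'\le t+2P/\eta$ with

$$\eta\sum_{k=t}^{t'-1}\|\nabla f(\bar x_k)\|\ge\frac{\sqrt N\,P\,\Sigma}{24}.$$

Suppose not, and apply Lemma 2 to a sequence of violations. The limit is a diagonal solution of (3) starting in $\mathcal B$. By Steps 3 and 4, it stays within distance $1/2$ of the orbit, traverses the phases $[1,S]$, and then reaches the center of $\mathcal B$ before time $2P$. By (10) and (15), the integral of $\|\nabla f\|$ up to that time is at least

$$\sqrt N\,(S-1)\Sigma/2\ge\sqrt N\,P\,\Sigma/12.$$

Uniform convergence now contradicts the violations, which proves the claim.

The first $T$ steps contain at least $\lfloor\eta T/(2P)\rfloor$ such excursions. Thus $\mathcal E_T\ge\sqrt N\,\Sigma/96$ whenever $\eta T\ge2P$. Together with (13), this proves (6). ∎

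### Choice of parameters

We can raise the dimension of any instance by adding coordinates with loss $\frac12x_j^2$, started at zero.

**Case $\kappa\le\kappa^*$.** Take $\kappa'=\kappa^*-1/K$ and $\varepsilon=1/(12K)$. As a function of $\kappa'$, the coupling $\lambda$ equals $1$ at $\kappa^*$ and has derivative in $(0,1/2]$. Hence $\alpha<1$ and

$$\alpha^K\ge\Big(1-\frac1{2K}\Big)^K\Big(1-\frac1{3K}\Big)^K\ge\frac13.$$

Every summand in (6) is therefore at least $1/36$. Provided that $\kappa'<\kappa$, we obtain $\liminf_T\mathcal E_T\ge c\zeta\sqrt K/6$.

- If $5\le\kappa<\kappa^*$, take $K=\lceil1/(\kappa^*-\kappa)\rceil-1$. Then $\kappa'<\kappa$ and $K\ge1/(2(\kappa^*-\kappa))$.
- If $\kappa=\kappa^*$, every $K$ is allowed. We have $N=O(K^2)$, and the required dimension is $\exp(O(K\ln(K+1)))$. So we can take $K$ of order $\ln d/\ln\ln d$.

**Case $\kappa>\kappa^*$.** Take $\kappa'=(\kappa+\kappa^*)/2$, so that $\lambda>1$. Choose $1+4\varepsilon=\min\{2,\sqrt\lambda\}$, so that $\alpha>1$. The term $k=0$ in (6) gives $\liminf_T\mathcal E_T\ge c\zeta\alpha^K$.

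Taking the largest $K$ that fits in dimension $d$ proves the bound with

$$p(\kappa)=\frac{\ln\alpha}{\ln(C\lambda^2\varepsilon^{-8})}>0.$$

For large $\kappa$, we have $\varepsilon=1/4$, $\alpha=\lambda/2$ and $\lambda=\Theta(\sqrt\kappa)$. Hence $p(\kappa)=\frac12-O(1/\ln\kappa)$. ∎
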